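# Greene–Kleitman Duality for Signed Posets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando, Fujishige and Nemoto solved the minimum-weight ideal problem for a signed poset by doubling it to an ordinary poset. For problems about chains the double does not determine the answer. We prove two analogues of the Greene–Kleitman theorem that supply the missing parity terms. The first concerns partitions into signed chains and extends a theorem of Fleiner from $k=1$ to every $k$. The second determines the Jordan type of a generic element of any Lie algebra of nilpotent matrices spanned by root vectors of type $B$, $C$ or $D$, over an algebraically closed field of characteristic not two. The rows of this partition are given by families of chains, and its columns by families of antichains together with a count of odd components. This extends the theorem of Gansner and Saks to the other classical types and contains the Tutte–Berge formula. Both partitions can be computed in deterministic polynomial time.

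**Key words**: Signed posets, Chains and antichains, Min-max theorems, Matchings, Nilpotent matrices
**AMS subject classifications**: 06A07; 05C70, 90C27, 15A21, 17B08
**Abbreviated title**: Greene–Kleitman duality for signed posets

## 1. Introduction

Signed posets are due to V. Reiner [16]. In the formulation of Ando, Fujishige and Nemoto [1], a *signed poset* $\mathcal P$ is a bidirected graph on a set $V$, whose arcs have boundaries of the form $\pm v\pm w$ or $\pm2v$. No two boundaries are opposite, and the sum of two boundaries with opposite signs at a common vertex is again a boundary. A third axiom concerns pairs of selfloops, and we shall not need it.

The *double* of $\mathcal P$ is the set $U=\{\pm v\mid v\in V\}$, where $x<y$ if $y-x$ is the boundary of an arc (see [6], [1]). It is an ordinary poset, and $x\mapsto\bar x=-x$ reverses its order. The poset $\hat G(\mathcal P)$ of [1] is obtained by discarding the elements $x$ with $\bar x<x$.

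We work with an arbitrary *symmetric poset*, that is, a finite poset $U$ with an order-reversing involution $x\mapsto\bar x$. Its *graph* $H$ has vertex set $U$ and an edge $xy$ whenever $x\le\bar y$, loops included. There are two kinds of edges:

(1) *order edges*, with $x<\bar y$, which have weight $w(xy)=0$;

(2) *pair edges*, with $x=\bar y$, which have weight $w(xy)=1$.

For a partition $\lambda$ with conjugate $\lambda'$ and an integer $k\ge1$, put
$$\|\lambda\|_k=\lambda'_1+\dots+\lambda'_k=\sum_i\min(\lambda_i,k)=\min_{j\ge0}\Big(kj+\sum_{i>j}\lambda_i\Big).\tag{1.1}$$
Greene and Kleitman [12] and Greene [11] attach a partition $\lambda$ to every ordinary poset. The largest union of $j$ chains has $\lambda_1+\dots+\lambda_j$ elements, and the largest union of $k$ antichains has $\|\lambda\|_k$ elements. Frank [8] derived this from minimum-cost flows. Gansner [9] and Saks [17] showed that $\lambda$ is the Jordan type of a generic nilpotent matrix supported on the order relation.

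The result of [1] is that optimization over the ideals of $\mathcal P$ can be carried out in an ordinary poset. The following example shows that chains behave differently. A simple graph $G$ becomes a signed poset when each edge $vw$ is given the boundary $v+w$. If $G$ is a hexagon or a disjoint union of two triangles, the doubles are isomorphic as ordinary posets. Yet the hexagon is covered by three signed chains, in the sense of Section 2, and the two triangles need four.

The closest earlier result is Fleiner's analogue of Dilworth's theorem for symmetric posets [7]. On the algebraic side, the Lie algebras attached to symmetric posets are studied in [2]. Their generic Jordan types are known for nilradicals of parabolic subalgebras (see [3]). There are also algorithms for Borel-stable subalgebras [10] and for intersections of two Borel nilradicals [13]. We know of no earlier min-max formula for the general case.

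In Section 2 we extend Fleiner's theorem to a full Greene–Kleitman duality (Theorems 2.1 and 2.3). In Section 3 we attach four spaces of nilpotent matrices to a symmetric poset and express their generic Jordan types by chains (Theorem 3.1). In Section 4 we prove the main result, the dual formula for the orthogonal and symplectic Lie algebras (Theorem 4.1). Its proof is an algorithm that alternates between matching problems and minimum-weight ideal problems.

## 2. The Chain Partition Problem

In this section the involution has no fixed point. Let $V$ be the set of pairs $\{x,\bar x\}$ and let $n=|V|$. A set $C\subseteq V$ is a *signed chain* if one element can be chosen from each of its pairs so that the chosen elements form a chain of $U$. Subsets of signed chains are signed chains. For an integer $k\ge1$ consider the problem
$$(P_k)\qquad\text{Minimize }\sum_{C\in\mathcal C}\min(|C|,k)\quad\text{over the partitions }\mathcal C\text{ of }V\text{ into signed chains.}$$
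Let $m_j$ be the largest size of a union of $j$ signed chains, and put $\mu_j=m_j-m_{j-1}$.

**Theorem 2.1**: *The sequence $\mu$ is a partition of $n$, computable in polynomial time. The optimal value of $(P_k)$ is*
$$\|\mu\|_k=kn-\max\Big\{\sum_{e\in M}(k-w(e))\ \Big|\ M\text{ is a matching of }H\Big\}.\tag{2.1}$$

(Proof) Take $j$ disjoint nonempty signed chains. For each of them, represented as $x_1<\dots<x_r$, take the edges $x_i\bar x_{i+1}$, and add the pair edges of the uncovered pairs. This gives a matching with $n-j$ edges whose weight is the number of uncovered pairs.

Conversely, let $M$ be a matching. Its symmetric difference with the set of all pair edges has no cycle, since a cycle would give $x_1<\dots<x_r<x_1$. It therefore consists of $n-|M|$ paths, each of which is a signed chain. The uncovered pairs are the pair edges in $M$.

Let $u(s)$ be the minimum weight of a matching with $s$ edges, $0\le s\le n$. It is nondecreasing, so $m_j=n-u(n-j)$ for $j\le n$. It is also convex, because switching along an augmenting path turns matchings of sizes $s-1$ and $s+1$ into two matchings of size $s$ with the same total weight. Hence $\mu$ is a partition, and it is computed by weighted matching (see [18]).

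The value of $(P_k)$ is $\min_j(kj+n-m_j)$. For one inequality let $j$ be the number of chains with more than $k$ elements. For the other, complete $j$ chains by singletons. By (1.1) this value is $\|\mu\|_k$. It also equals $\min_M\big(k(n-|M|)+w(M)\big)$, which is (2.1). □

The dual objects cannot simply be sets that meet each signed chain in at most $k$ elements. For the signed poset of a triangle and $k=1$, such a set has at most one element, while the value of $(P_1)$ is two. For a family $\mathcal K$ of disjoint subsets of $V$ we define instead
$$\varphi_{\mathcal K}(S)=\sum_{K\in\mathcal K}\big\lceil|S\cap K|/2\big\rceil\qquad(S\subseteq V).\tag{2.2}$$

**Lemma 2.2**: *Let $\varphi(S)=\sum_{v\in S}r(v)+\sum_i\lceil|S\cap K_i|/2\rceil$, where $r:V\to\mathbf Z$ and the $K_i$ are finitely many arbitrary subsets of $V$. Suppose that $\varphi(\{v\})\le1$ for every $v$. Then there is a family $\mathcal K$ of disjoint sets such that*
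$$\varphi_{\mathcal K}(V)\ge\varphi(V),\qquad\varphi_{\mathcal K}(S)\le\max_{S'\subseteq S}\varphi(S')\quad(S\subseteq V).$$

(Proof) Call $v$ *clean* if $r(v)=0$ and $v$ lies in at most one $K_i$. If all elements are clean, we are done. Otherwise take an element $v$ that is not clean. We construct a function $\varphi'$ of the same form, at most one on singletons, for which $v$ and all previously clean elements are clean, and such that
$$\varphi'(V)\ge\varphi(V),\qquad\varphi'(S)\le\max\{\varphi(S),\varphi(S-v)\}.\tag{2.3}$$
Repeating this step proves the lemma.

If $\varphi(\{v\})\le0$, put $\varphi'(S)=\varphi(S-v)$. Then (2.3) holds because $\varphi$ is subadditive on disjoint sets.

Suppose that $\varphi(\{v\})=1$. Let $K_1,\dots,K_d$ be the sets containing $v$, where $d\ge0$, so that $r(v)=1-d$. For a set $S$ put $a_i=|(S-v)\cap K_i|$ and $a=a_1+\dots+a_d$, and let $e=|S\cap\{v\}|$. The terms of $\varphi(S)$ that involve $v$ add up to
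$$(1-d)e+\sum_{i\le d}\lceil(a_i+e)/2\rceil.\tag{2.4}$$
We replace (2.4) by $\lceil(a+e)/2\rceil$.

The new term has the required form. Its set consists of $v$ and those other elements that lie in an odd number of $K_1,\dots,K_d$. An element other than $v$ that lies in $c$ of these sets has $r$ increased by $\lfloor c/2\rfloor$. Thus $v$ becomes clean, clean elements stay clean, and $\varphi'(\{v\})=1$.

If $e=0$, the new term is at most (2.4). If $e=1$, then (2.4) equals $1+\sum\lfloor a_i/2\rfloor$ and the new term equals $1+\lfloor a/2\rfloor$. So the new term is no smaller, and the two are equal when at most one $a_i$ is odd. When at least two are odd, the new term is at most $\sum\lceil a_i/2\rceil$, which is the value of (2.4) at $S-v$. This proves (2.3) and the condition on singletons. □

**Theorem 2.3**: *For a symmetric poset without fixed points and every $k\ge1$, the optimal value $\|\mu\|_k$ of $(P_k)$ equals the maximum of*
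$$\sum_{K\in\mathcal K}\lceil|K|/2\rceil$$
*over the families $\mathcal K$ of disjoint subsets of $V$ such that $\varphi_{\mathcal K}(C)\le k$ for every signed chain $C$.*

(Proof) For such a family $\varphi_{\mathcal K}(C)\le\min(|C|,k)$. By subadditivity, $\varphi_{\mathcal K}(V)$ is at most the value of $(P_k)$.

For the converse we use the theorem of Cunningham and Marsh [5] that, for integer weights, the dual of Edmonds' matching program has an integral optimal solution. It gives $y:U\to\mathbf Z_+$ and a multiset $\mathcal B$ of odd subsets of $U$ such that
$$y(x)+y(x')+|\{B\in\mathcal B\mid x,x'\in B\}|\ge k-w(xx')\tag{2.5}$$
for every edge $xx'$ that is not a loop, and such that $y(U)+\sum_B\lfloor|B|/2\rfloor$ is the maximum in (2.1). For $S\subseteq V$ let $\hat S\subseteq U$ be the union of its pairs, and put
$$\varphi(S)=k|S|-y(\hat S)-\sum_{B\in\mathcal B}\lfloor|B\cap\hat S|/2\rfloor .$$
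Then $\varphi(V)=\|\mu\|_k$. Inequality (2.5) for a pair edge gives $\varphi(\{v\})\le1$. If $C$ is a nonempty signed chain, $\hat C$ contains a matching of $|C|-1$ order edges, and summing (2.5) over them gives $\varphi(C)\le k$.

Finally, $\varphi$ has the form required in Lemma 2.2, with
$$K_B=\{v\in V\mid|v\cap B|=1\},\qquad r(v)=k-\sum_{x\in v}y(x)-|\{B\in\mathcal B\mid v\cap B\ne\emptyset\}|.$$
The lemma gives the desired family, because subsets of signed chains are signed chains. □

For $k=1$ the condition says that a signed chain meets at most one member of $\mathcal K$, and meets it in at most two elements. This is Fleiner's theorem [7].

## 3. The Problem of Determining Generic Jordan Types

Let $\mathbf F$ be an algebraically closed field of characteristic not two, and let $\varepsilon,\eta\in\{1,-1\}$. Fixed points of the involution are now allowed if $\varepsilon=1$, but not if $\varepsilon=-1$. Choose a $U\times U$ matrix $\Omega$ with $\Omega_{x\bar x}=\pm1$, all other entries zero, and $\Omega^T=\varepsilon\Omega$.

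Let $\mathcal A$ be the incidence algebra of $U$, which consists of the matrices $a$ with $a_{xy}=0$ unless $x\le y$. Let $\mathcal J$ be its nilpotent ideal of matrices with zero diagonal. The map $a^*=\Omega a^T\Omega^{-1}$ is an involutive anti-automorphism of $\mathcal A$ that preserves $\mathcal J$. Define
$$\mathfrak n^{\varepsilon,\eta}=\{X\in\mathcal J\mid X^*=\eta X\}.\tag{3.1}$$
The Jordan type of $X$ is constant on a dense open subset of this space, and we denote it by $\lambda^{\varepsilon,\eta}$. Thus
$$\|\lambda^{\varepsilon,\eta}\|_k=\min\{\dim\ker X^k\mid X\in\mathfrak n^{\varepsilon,\eta}\}.\tag{3.2}$$

For $\eta=-1$ the space (3.1) is a Lie algebra, orthogonal if $\varepsilon=1$ and symplectic if $\varepsilon=-1$. These algebras include the span of the root vectors of any closed set $\Psi$ of roots of type $B$, $C$ or $D$ with $\Psi\cap-\Psi=\emptyset$.

To see this, let $U$ be the set of weights of the natural representation, with $\bar x=-x$. Take the order generated by the steps $x<y$ with $y-x\in\Psi$. It is an order because $\Psi$ lies in a positive system. Two consecutive steps $x_0<x_1<x_2$ can be replaced by one, unless the type is orthogonal and $x_2=\bar x_0$. This exception cannot occur twice in a row, since then $x_3-x_2=-(x_1-x_0)$. So transitive closure adds only relations $x<\bar x$ in the orthogonal case, where (3.1) forces the corresponding entry to vanish.

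Let $\mathcal C$ be a family of disjoint nonempty chains of $U$. Define a partial injection $\sigma$ of $U$ as follows.

(i) If $y$ is the successor of $x$ in a chain of $\mathcal C$, then $\sigma(x)=\bar y$.

(ii) If $x$ is not covered by $\mathcal C$, then $\sigma(x)=\bar x$.

The *sign* of a cycle of $\sigma$ with $l$ elements, $c$ of them covered, is $\varepsilon^l\eta^c$. We call $\mathcal C$ *untwisted* if every cycle has sign $1$. In the orthogonal Lie algebra this says that every cycle has an even number of covered elements. In the symplectic one it says that every cycle has an even number of uncovered elements.

The next proof is the determinantal argument of [9] and [17], combined with the cancellation of reversed cycles familiar from Tutte's matrix [19] and from even factors (see [4]).

**Theorem 3.1**: *For $\lambda=\lambda^{\varepsilon,\eta}$, the sum $\lambda_1+\dots+\lambda_j$ is the largest number of elements covered by an untwisted family of at most $j$ chains.*

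(Proof) Put $S=X\Omega$. The condition $X\in\mathfrak n^{\varepsilon,\eta}$ says that $S$ is supported on the order edges and that $S^T=\varepsilon\eta S$. So there is one free parameter for each order edge, except that loops carry none if $\varepsilon\eta=-1$. Put
$$M(t)=(tI-X)\Omega=t\Omega-S.\tag{3.3}$$
For $j\le|U|$ and generic $X$, the least order in $t$ of a minor of size $|U|-j$ is $\sum_{i>j}\lambda_i$.

The terms of these minors correspond to the partial injections $\sigma$, defined on $|U|-j$ elements, such that each $x$ is joined to $\sigma(x)$ in $H$. These are exactly the maps that come from families of $j$ chains. The degree of a term in $t$ is the number of uncovered elements.

Fix a minor, and so the domain and image of $\sigma$. Two terms with the same monomial use the same order edges with the same multiplicities. They also use the same pair edges, since the degrees are prescribed and every vertex lies on just one pair edge. The paths formed by these edges have prescribed directions. So the two terms differ only by reversing some cycles of length at least three.

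Reversing a cycle multiplies a term by the sign of that cycle. A cycle of length two has sign $1$, and a cycle of length one has sign $-1$ exactly when its entry vanishes identically. Hence a monomial survives if and only if its families are untwisted. This proves the assertion for exactly $j$ chains. The form stated follows because $\lambda_1+\dots+\lambda_j$ is nondecreasing in $j$. □

**Corollary 3.2**: *The partition $\lambda^{1,1}$ is the Greene–Kleitman partition of the ordinary poset $U$. If there are no fixed points, then $\lambda^{-1,1}=(\mu_1,\mu_1,\mu_2,\mu_2,\dots)$.*

(Proof) In the first case every family is untwisted. In the second, a family of $j$ chains is untwisted exactly when its edges split into two matchings, which have $2n-j$ edges in all. Conversely, the union of any two matchings can be directed so as to give such a family. The maximum in Theorem 3.1 is therefore $\max\{m_{j_1}+m_{j_2}\mid j_1+j_2=j\}$. □

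Thus the double settles one of the four cases and Section 2 settles another. The two Lie algebras remain.

## 4. The Dual Problem for Orthogonal and Symplectic Types

From now on $\eta=-1$. We write $\mathfrak n=\mathfrak n^{\varepsilon,-1}$ and $\lambda=\lambda^{\varepsilon,-1}$, and we fix $k\ge1$. Call an integer $m$ *critical* if $(-1)^m=\varepsilon$. So the critical integers are the even ones in the orthogonal case and the odd ones in the symplectic case.

A *$k$-layout* consists of a set $A=\bar A\subseteq U$ containing all fixed points, and of intervals $I_x=[\alpha_x,\beta_x]\subseteq[-k,k]$ $(x\in A)$ with integer ends, such that

(i) $I_{\bar x}=-I_x$;

(ii) $\beta_x\le\alpha_y$ whenever $x<y$;

(iii) $I_x$ has length $1$ or $2$ if $x\ne\bar x$, and length $0$ or $2$ if $x=\bar x$.

The elements whose intervals contain a given unit interval $[m,m+1]$ form an antichain. A layout is thus a symmetric sequence of $2k$ antichains that uses each element at most twice.

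An orbit $\{x,\bar x\}\subseteq A$ is *short* if $I_x$ has length less than two. Join the orbits of $x$ and $y$ when $x<y$ and $\beta_x=\alpha_y$ is critical. A component of the resulting graph is *odd* if it has an odd number of short orbits and, in case $k$ is critical, none of its intervals contains $k$. The *value* of the layout is
$$\frac12\sum_{x\in A}(\beta_x-\alpha_x)+(\text{the number of odd components}).\tag{4.1}$$

**Theorem 4.1**: *Let $U$ be a symmetric poset, without fixed points in the symplectic case, and let $\mathbf F$ be algebraically closed of characteristic not two. The generic Jordan type $\lambda$ of $\mathfrak n$ satisfies, for all $j,k\ge1$,*
$$\begin{aligned}\lambda_1+\dots+\lambda_j&=\text{the largest size of the union of an untwisted family of at most }j\text{ chains},\\ \lambda'_1+\dots+\lambda'_k&=\text{the largest value of a }k\text{-layout}.\end{aligned}$$
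*Moreover, $\lambda$ can be computed deterministically in time polynomial in $|U|$.*

The first equation is Theorem 3.1. We prove the rest through four lemmas, working first with a relaxed form of layouts.

A *potential* is a function $q:U\to\mathbf Z$ such that
$$q(x)\le k\quad(x\in U),\qquad q(x)+q(y)\le2w(xy)\quad(xy\text{ an edge of }H).\tag{4.2}$$
The *slack* of an edge is $2w(xy)-q(x)-q(y)$, and the edge is *tight* if its slack is zero. The ends of a tight edge have potentials of the same parity. A vertex $x$ is *critical* if $q(x)$ is critical, and *capped* if $q(x)=k$.

Let $T$ be the graph of critical vertices and tight edges between them. A component of $T$ is *odd* if it has an odd number of vertices and none of them is capped. Let $\mathrm{odd}(q)$ be the number of odd components, and put
$$\Phi(q)=\sum_{x\in U}q(x)+\mathrm{odd}(q).\tag{4.3}$$
Since odd components have no capped vertex, $\Phi(q)\le k|U|$.

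For a square matrix $M$ over $\mathbf F[[t]]$, let $d_k(M)$ be the dimension over $\mathbf F$ of its cokernel modulo $t^k$. If the Smith form of $M$ has exponents $e_i\le\infty$, then $d_k(M)=\sum\min(e_i,k)$. In particular, $d_k(M)$ is at most the order of $\det M$, and $d_k(tI-X)=\dim\ker X^k$.

The first lemma uses a diagonal scaling, as in Murota's combinatorial relaxation [15].

**Lemma 4.2**: *For every $X\in\mathfrak n$ and every potential $q$ we have $\dim\ker X^k\ge\Phi(q)$.*

(Proof) Let $M$ be given by (3.3), and put $d=\dim\ker X^k$. By the Smith form there is a matrix $Z$ over $\mathbf F[[t]]$ such that $\det(M+t^kZ)$ has order $d$. Substitute $t=s^2$ and define
$$N_{xy}=s^{-q(x)-q(y)}(M+t^kZ)_{xy}.$$
By (4.2), $N$ is a matrix over $\mathbf F[[s]]$. Its determinant has order $2d-2\sum q(x)$.

Let $Q$ be an odd component of $T$. Since it has no capped vertex, the rows and columns of $N(0)$ indexed by $Q$ are supported on the tight edges of $Q$. Write $M_{xy}=c_{xy}t^{w(xy)}$, so that $c_{yx}=-\varepsilon(-1)^{w(xy)}c_{xy}$. Put $\theta(x)=(-1)^{\lfloor q(x)/2\rfloor}$. On a tight edge of $Q$ we have $(-1)^{w(xy)}=\varepsilon\theta(x)\theta(y)$, and hence
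$$\theta(y)c_{yx}=-\theta(x)c_{xy}.$$
Up to the signs of its rows, the $Q\times Q$ block of $N(0)$ is therefore skew-symmetric of odd order, so it is singular. Constant invertible operations on the rows and on the columns in $Q$ make one row and one column of $N(0)$ zero. Do this for every odd component.

The entries of $N$ with two critical indices are power series in $s^2$, and our operations preserve this property. So an entry that lies in both a chosen row and a chosen column is divisible by $s^2$. We can thus divide all chosen rows and all chosen columns by $s$ and still have a matrix over $\mathbf F[[s]]$. It follows that $2d-2\sum q(x)\ge2\,\mathrm{odd}(q)$. □

A *cover* is a partition of $U$ into pieces of the following three kinds:

(1) a single vertex, of cost $k$;

(2) the two distinct ends of an edge $e$, of cost $2w(e)$;

(3) the vertices of a cycle $Z$ of odd length, possibly a loop, whose cost is whichever of $w(Z)$ and $w(Z)+1$ is not critical.

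**Lemma 4.3**: *A potential $q$ and a cover of total cost $\Phi(q)$ can be found in time polynomial in $|U|$ and $k$.*

(Proof) We use Tutte's theorem [19] in the following form (see [14]). If no matching of a graph covers a given vertex set $W$, then there is a set $S$ whose deletion leaves more than $|S|$ components of odd size contained in $W$. Edmonds' algorithm finds the matching or the set.

Start with $q=0$ and apply the following moves as long as possible.

(a) Suppose that a component of $T$ is not odd and has no matching covering its uncapped vertices. Take a set $S$ as above and lower $q$ by one on $S$. Then $T$ becomes $T-S$, and $\Phi$ increases.

(b) Suppose that an odd component $Q$ has a vertex $v$ such that $Q-v$ has no perfect matching. By Tutte's theorem and parity, there is a set $S\subseteq Q$ containing $v$ such that $Q-S$ has at least $|S|+1$ odd components. Lower $q$ by one on $S$. Then $\Phi$ does not decrease.

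(c) Suppose that an odd component is a single vertex without a tight loop. Raise $q$ by one there. The result is a potential, since the slack of a loop is even, and $\Phi$ is unchanged.

Each move reduces the number of critical vertices. When none applies, every odd component $Q$ contains a tight odd cycle $Z$ such that $Q-Z$ has a perfect matching. For $|Q|=1$ this is the loop. Otherwise take an edge $uv$ of $Q$ with $u\ne v$. Perfect matchings of $Q-u$ and $Q-v$ together contain an alternating path of even length from $u$ to $v$, and $uv$ closes it to the required cycle.

Now form a graph $G$ whose vertices are the noncritical vertices of $H$ and the odd components of $T$. Its edges are:

- the tight edges between noncritical vertices;
- an edge $xQ$ whenever an edge of slack one joins the noncritical vertex $x$ to the odd component $Q$;
- an artificial loop at every odd component and at every capped noncritical vertex.

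Write $\Gamma(W)$ for the set of neighbours of $W$ in $G$.

*Case 1: $|\Gamma(W)|<|W|$ for some $W$.* Put $R=W-\Gamma(W)$. Then $R$ spans no edge or loop, so it consists of uncapped noncritical vertices. Also $\Gamma(R)\subseteq\Gamma(W)-W$, so $|\Gamma(R)|<|R|$.

Raise $q$ by one on $R$, and lower it by one on the noncritical vertices in $\Gamma(R)$. Edges of $H$ inside $R$ had slack at least two, and tight edges leaving $R$ end at lowered vertices. So $q$ remains a potential. An odd component outside $\Gamma(R)$ acquires no new tight edge, and hence is still an odd component. Thus $\Phi$ increases by at least $|R|-|\Gamma(R)|>0$. We return to the moves (a)–(c).

*Case 2: there is no such $W$.* By Hall's theorem some permutation sends every vertex of $G$ to a neighbour. Split its even cycles into disjoint edges. If an odd cycle passes through a vertex with an artificial loop, replace it by that loop and disjoint edges. We turn the resulting pieces into a cover.

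- A tight edge or tight odd cycle on noncritical vertices is kept. Its cost is the sum of $q$ over its vertices. For the cycle, note that its weight is this sum, which is not critical.
- A capped vertex with its artificial loop becomes a single vertex, of cost $k=q(x)$.
- An edge $xQ$ is replaced by an edge $xu$ of slack one, with $u\in Q$, and a perfect matching of $Q-u$. The cost exceeds the sum of $q$ by one.
- A loop at $Q$ is replaced by the cycle $Z$ found above and a perfect matching of $Q-Z$. Since $w(Z)$ is critical, the cost exceeds the sum of $q$ by one.

As (a) does not apply, the remaining components of $T$ are covered by tight edges and capped single vertices. The total cost is $\Phi(q)$.

Since $0\le\Phi\le k|U|$ throughout, Case 1 occurs at most $k|U|$ times. Each phase of moves (a)–(c) has at most $|U|$ moves. □

If each edge $xy$ of $G$ is given the boundary $x+y$, then $(R,\Gamma(R))$ is an ideal in the sense of [1]. Deciding between the two cases is the minimum-weight ideal problem with all weights equal to $-1$.

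A cover will give us a matrix of power series, whereas we need a matrix of the form $tI-X$. The next lemma passes from one to the other. It depends on transitivity, through the fact that $\mathcal A$ is an algebra. Extend $*$ to $\mathcal A[[t]]$ by $t^*=-t$.

**Lemma 4.4**: *Let $F\in\mathcal A[[t]]$ satisfy $F^*=-F$, and suppose that every diagonal entry of $F$ has order exactly one. Then $gFg^*=tI-X$ for some invertible $g\in\mathcal A[[t]]$ and some $X\in\mathfrak n$.*

(Proof) Write $F_{xx}=t\,u_x(t)$. The $u_x$ are units with $u_{\bar x}(t)=u_x(-t)$. Define a diagonal matrix $g$ as follows. On each orbit of size two put $g_{xx}=1/u_x$ and $g_{\bar x\bar x}=1$. At a fixed point $u_x$ is even, and we let $g_{xx}$ be an even square root of $1/u_x$. Then $gFg^*$ has diagonal $tI$.

We may therefore assume that $F=tI-X+E$, where $X\in\mathfrak n$ and $E\in\mathcal J^m[[t]]$ for some $m\ge1$. Since $E^*=-E$, the constant term of $E$ lies in $\mathfrak n$ and can be absorbed in $X$. Then $E=tY$ with $Y^*=Y$. For $g=I-Y/2$ we have
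$$gFg^*=F-\tfrac12(YF+FY)+\tfrac14YFY\equiv tI-X\pmod{\mathcal J^{m+1}[[t]]}.$$
As $\mathcal J$ is nilpotent, finitely many such steps finish the proof. □

**Lemma 4.5**: *The maximum of $\Phi$ over all potentials equals the largest value of a $k$-layout.*

(Proof) Denote this maximum by $\Phi^*(U)$. Under the correspondence $I_x=[-q(\bar x),q(x)]$, the layouts on $A$ are exactly the potentials of the symmetric poset $A$ that satisfy
$$q(x)+q(\bar x)\ge1\quad(x\ne\bar x),\qquad q(x)\ge0\quad(x=\bar x).\tag{4.4}$$
A short orbit contains exactly one critical vertex. Any other orbit contains none, or two joined by a tight pair edge. So the two notions of odd component agree, and (4.1) equals $\Phi(q)$.

*No layout has value above $\Phi^*(U)$.* It suffices to extend a potential $q$ of $U'=U-\{x,\bar x\}$, where $x\ne\bar x$, to $U$ without decreasing $\Phi$. We may assume that $\bar x\not<x$. Put $q(x)=m$ and $q(\bar x)=-m$. The constraints on $m$ are:

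- the lower bounds $-k$ and $q(z)$, for $z\in U'$ with $z<x$;
- the upper bounds $k$ and $-q(y)$, for $y\in U'$ with $x<\bar y$, and also $0$ if $x<\bar x$.

Every lower bound is at most every upper bound. Indeed, $z<x<\bar y$ gives $q(z)+q(y)\le0$, and $z<x<\bar x<\bar z$ gives $q(z)\le0$. If a noncritical $m$ is allowed, we take it, and $T$ does not change.

Otherwise $m$ is unique and critical. Let $L$ and $R$ be the sets of tight neighbours in $U'$ of $\bar x$ and of $x$, respectively. By transitivity, each member of $L$ is equal or adjacent in $T$ to each member of $R$.

If $m=k$, then $L$ is nonempty and its members are capped, so no odd component meets $L\cup R$. The same holds for $m=-k$, with $R$ in place of $L$. If $|m|<k$, then $L$ is nonempty. So is $R$, because $L\subseteq R$ when $m=0$ and $x<\bar x$. Hence $L\cup R$ lies in one component, which gains two uncapped vertices. In all cases $\mathrm{odd}(q)$ does not decrease.

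*Some layout has value at least $\Phi^*(U)$.* We use induction on $|U|$. Among the potentials maximizing $\Phi$, choose $q$ with the largest sum. Then move (c) does not apply.

Suppose that a fixed point $x$ has $q(x)<0$. Its other neighbours $z$ satisfy $z<x<\bar z$, so they have $q(z)\le0$, and any two of them are joined by an order edge. We can therefore raise $q(x)$ by one. Before the change $x$ has no tight neighbour, and afterwards its tight neighbours lie in one old component. So at most one odd component is lost, which contradicts the choice of $q$.

If (4.4) holds, we are done. Otherwise there is $x\ne\bar x$ with $h=-q(x)-q(\bar x)\ge0$. We show that deleting $x$ and $\bar x$ does not decrease $\Phi$, after which the induction hypothesis applies. The sum of $q$ grows by $h$, and deleting a critical vertex lowers $\mathrm{odd}(q)$ by at most one. If $h=1$, only one of $x,\bar x$ is critical. So we need only consider the case where $h=0$ and both are critical.

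If one of them, say $x$, is capped, then every tight neighbour of $\bar x$ is capped. There is such a neighbour, since (c) does not apply. Thus neither vertex lies in an odd component.

If neither is capped, there are tight order edges $xy$ and $\bar xz$, possibly loops, again because (c) does not apply. Then $z<x<\bar y$ and $q(z)+q(y)=0$, so $zy$ is tight. Hence $x$ and $\bar x$ lie in one component. If it is odd, deleting both leaves at least one odd component. □

(Proof of Theorem 4.1) Take the potential $q$ and the cover from Lemma 4.3. We build a block-diagonal matrix $M(t)$, with one block for each piece, such that
$$M(-t)^T=-\varepsilon M(t).\tag{4.5}$$

- A single vertex gets the zero block.
- A loop of cost $c$ gets the entry $t^c$. This satisfies (4.5) because $c$ is not critical.
- An edge $xy$ gets $M_{xy}=t^{w(xy)}$.
- A longer odd cycle $Z$ is given a direction. Each of its edges $xy$ gets $M_{xy}=t^{w(xy)}$, and one of these entries is multiplied by $1+t$.

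The transposed entries are determined by (4.5), and all others are zero. The block of $Z$ has determinant $f(t)-\varepsilon f(-t)$, where $f=t^{w(Z)}(1+t)$, and the order of this determinant is the cost of $Z$. Thus $d_k$ of each block is at most the cost of its piece, and $d_k(M)\le\Phi(q)$.

The matrix $F=M\Omega^{-1}$ lies in $\mathcal A[[t]]$, its diagonal is divisible by $t$, and (4.5) says that $F^*=-F$. For all but finitely many $c\in\mathbf F$, the matrix $F+ctI$ has diagonal entries of order one and, by semicontinuity of rank, satisfies $d_k(F+ctI)\le d_k(F)$. Lemma 4.4 now gives $X\in\mathfrak n$ with
$$\dim\ker X^k=d_k(tI-X)\le\Phi(q).$$

Together with Lemma 4.2 and (3.2), this shows that $\|\lambda\|_k=\Phi(q)=\Phi^*(U)$. Lemma 4.5 gives the second equation of the theorem. Running the algorithm of Lemma 4.3 for $k=1,\dots,|U|$ computes $\lambda$. □

We close with three special cases.

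First, take the signed poset of a graph $G$ on $n$ vertices, the orthogonal case, and $k=1$. The nonzero block of $X\Omega$ is Tutte's matrix, so $\lambda'_1=2n-2\nu(G)$, where $\nu$ is the matching number. A layout that omits the vertex set $S$ has value $n-|S|$ plus the number of components of odd size in $G-S$. Theorem 4.1 is then the Tutte–Berge formula. The hexagon and the two triangles of Section 1 have types $(2^6)$ and $(2^4,1^4)$, so $\lambda$ is not determined by the ordinary poset $U$.

Second, take the symplectic case with $a<b<\{c,\bar c\}<\bar b<\bar a$, where $c$ and $\bar c$ are incomparable. The Greene–Kleitman partition of $U$ is $(5,1)$, while $\lambda=(4,2)$. The $2$-layout with $I_c=[-1,1]$ and $I_b=[-2,-1]$ has one odd component and value $3+1=\|\lambda\|_2$.

Third, for a signed permutation $\pi$, order $\{\pm1,\dots,\pm n\}$, with $0$ added in type $B$, by letting $x$ precede $y$ when $x<y$ and $\pi(x)<\pi(y)$. Chains are then increasing subsequences, and $\mathfrak n$ is an intersection of two Borel nilradicals. Theorem 4.1 gives a min-max description of its generic Jordan type, which is the partition studied in [13].
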